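# HPPP without a Metric: Indefinite Preconditioners and Applications to Multiblock Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type preconditioned proximal point (HPPP) algorithm of Zhang, Zhang and Wang converges strongly when its preconditioner is positive semidefinite. We extend this theorem to indefinite preconditioners, for which the underlying map may fail to be nonexpansive in every norm. We then consider triangular splitting methods with any number of maximal monotone blocks. The step sizes for which HPPP converges strongly on all instances, and those for which the unanchored method merely stays bounded, form two regions with the same interior. We characterize this interior by a frequency inequality and prove an $\mathcal O(1/k)$ residual rate throughout it. Every positive semidefinite triangular preconditioner is an interior point, so semidefiniteness is never the true limit on the step sizes.

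## 1. Introduction

Variational models in image restoration lead to problems of the form
$$\min_x\ \lambda f(x)+g(Kx),$$
with $f,g$ convex and $K$ linear. Their optimality systems, and those of models with several regularizers or firmly nonexpansive denoisers, are inclusions
$$0\in\mathcal Au,\qquad \mathcal A=\operatorname{diag}(\mathcal B_1,\dots,\mathcal B_n)+\mathcal S, \tag{1.1}$$
where each $\mathcal B_i$ is maximal monotone and $\mathcal S$ is skew-adjoint.

Given a preconditioner $\mathcal M$ and a relaxation parameter $\rho\in(0,2)$, put
$$\mathcal T=(\mathcal M+\mathcal A)^{-1}\mathcal M,\qquad \mathcal R=\mathcal T-I,\qquad \mathcal F=I+\rho\mathcal R .$$
The preconditioned proximal point (PPP) method is $u^{k+1}=\mathcal Fu^k$. Bredies et al. [2] proved its weak convergence for positive semidefinite $\mathcal M$. Zhang, Zhang and Wang [1] combined it, for $\rho=1$, with Halpern's iteration [3]:
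$$u^{k+1}=\mu_{k+1}a+(1-\mu_{k+1})\mathcal Fu^k . \tag{1.2}$$
Their main theorem [1, Theorem 3.1] gives strong convergence of this HPPP algorithm to the $\mathcal M$-projection of the anchor $a$ onto $\operatorname{zer}\mathcal A$. It assumes that $\mathcal M\succeq0$, that $(\mathcal M+\mathcal A)^{-1}$ is Lipschitz, that weak cluster points are solutions, that
$$\mu_k\in[0,1],\qquad \mu_k\to0,\qquad \textstyle\sum_k\mu_k=\infty, \tag{1.3}$$
and that $\mu_k$ varies slowly.

Related and subsequent work retains semidefiniteness. Sun et al. [4] accelerate preconditioned ADMM, and Yang et al. [5] analyze inexact and relaxed HPPP in finite dimensions. Zhang, Liu and Zhang [6] allow indefinite proximal terms, but their full preconditioner is semidefinite. Xue and Zhang [7] and Alcantara [8] weaken the monotonicity assumption for PPP, again with $\mathcal M\succeq0$.

Some unanchored two-block methods are known to tolerate an indefinite $\mathcal M$. For example, the step-size product of the Chambolle–Pock method [9] can be enlarged by the factor $4/3$ [10–13]. Those proofs use Lyapunov functions built for the particular method. This raises a general question: does anchoring give strong convergence wherever PPP is stable, whatever the reason for its stability? For (1.1) we answer yes, up to the boundary of the stability region. Our contributions are as follows.

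1. **Strong convergence without semidefiniteness.** Theorem 3.1 asks only that $\mathcal M$ be positive along orbits. It contains [1, Theorem 3.1], and it needs neither the cluster point assumption nor slow variation of $\mu_k$.
2. **The step-size region.** For any number of blocks, either both PPP and HPPP can diverge exponentially, or HPPP converges strongly on every instance after an arbitrarily small reduction of the step sizes. A frequency inequality decides which case occurs (Theorem 3.3 and Corollary 3.4).
3. **Acceleration and larger steps.** The residual is $\mathcal O(1/k)$ throughout the interior of the region (Proposition 3.6). For $\rho=1$, the diagonal of any semidefinite triangular $n$-block preconditioner can be reduced by any fraction less than $1/(20n)$ (Proposition 4.1).

Several of our tools come from control theory. The frequency inequality uses symmetric O'Shea–Zames–Falb multipliers [14]; multipliers of this family were applied to optimization algorithms in [15]. Proving their necessity by separation and enlargement of the dimension is an idea we take from work on Lur'e systems [16, 17]. The homotopy argument follows Megretski and Rantzer [18], and the storage function follows Willems [19]. The difficulty specific to our setting is that the solution set need not be a point, so the frequency inequality degenerates at frequency zero. This is the frequency at which the anchor acts.

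Section 2 fixes notation. Section 3 proves the convergence theorems and the rate. Section 4 gives examples, and Section 5 concludes. Technical lemmas are in the appendices.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\rho\in(0,2)$ is fixed, and $\gamma=\rho(2-\rho)$. Standard facts about maximal monotone operators can be found in [20].

### 2.1. Preconditioned proximal point

For a bounded self-adjoint $\mathcal M$, write $[u,v]=\langle\mathcal Mu,v\rangle$ and $[u]=[u,u]$. The number $[u]$ may be negative. We use the following assumption, in which $\mathcal A$ need not have the form (1.1).

**(H)** $\mathcal M$ is bounded and self-adjoint, $\operatorname{zer}\mathcal A\ne\emptyset$, and $\mathcal T$ is single-valued, everywhere defined and Lipschitz. Either $\mathcal A$ is maximal monotone, or $\mathcal M\succeq0$ and $\mathcal M^{-1}\mathcal A$ is $\mathcal M$-monotone, that is, monotone with respect to $[\cdot,\cdot]$.

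Then $\operatorname{Fix}\mathcal T=\operatorname{zer}\mathcal A$. Since $-\mathcal M\mathcal Ru\in\mathcal A\mathcal Tu$, we have
$$[\mathcal Ru-\mathcal Ru',\mathcal Tu-\mathcal Tu']\le0. \tag{2.1}$$
The identity
$$[x]-[x+\rho r]=\gamma[r]-2\rho[r,x+r] \tag{2.2}$$
turns (2.1) into
$$[\mathcal Fu-\mathcal Fu']+\gamma[\mathcal Ru-\mathcal Ru']\le[u-u']. \tag{2.3}$$

**Definition 2.1.** $\mathcal M$ is *positive along orbits* if there are $c,C>0$ such that the following hold.

**(P1)** For all $u,u'$, we have $c\|u-u'\|^2\le[u-u']+C\|\mathcal Ru-\mathcal Ru'\|^2$.

**(P2)** For every finite sequence $u^0,\dots,u^m$, with $r^k=\mathcal Ru^k$ and $g^k=u^{k+1}-\mathcal Fu^k$,
$$c\sum_{k<m}\|r^k\|^2\le\sum_{k<m}[r^k]+C\Big(\|r^0\|^2+\|r^m\|^2+\sum_{k<m}\|g^k\|^2\Big).$$

**(P3)** For some $\bar u\in\operatorname{zer}\mathcal A$ and all $u,k$, we have $\|\mathcal F^ku-\bar u\|\le C\|u-\bar u\|$.

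### 2.2. Block splitting and multipliers

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_n$, and let $\mathcal S$ be bounded and skew-adjoint. We assume $\mathcal S_{ii}=0$, since these blocks can be absorbed into $\mathcal B_i$. We also assume that the graph with edges $\{i,j\}$ for $\mathcal S_{ij}\ne0$ is connected, since otherwise (1.1) decouples.

A *triangular preconditioner* is a bounded operator $\mathcal M$ such that $\mathcal M+\mathcal S$ is block lower triangular and each $\mathcal M_{ii}$ is self-adjoint and strongly positive. We do not assume that $\mathcal M$ itself is self-adjoint. The blocks $\mathcal M_{ii}^{-1}$ are the step sizes. Forward substitution shows that $(\mathcal M+\mathcal A)^{-1}$ is everywhere defined and Lipschitz, with a constant independent of the $\mathcal B_i$.

An *instance* is a choice of maximal monotone $\mathcal B_1,\dots,\mathcal B_n$ for which (1.1) has a solution. The $\mathcal B_i$ may act on the spaces $\mathcal H_i$, or on the spaces $\ell^2(\mathcal H_i)$ with $\mathcal S$ and $\mathcal M$ applied coordinatewise. In either case $\mathcal A$ is maximal monotone. If $\mathcal S,\mathcal M$ are scalar matrices acting on copies of an infinite-dimensional space, the second option adds nothing. For primal-dual methods it replaces $K$ by $K\oplus K\oplus\cdots$, which has the same norm.

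For $\omega\in\mathbb R$ set
$$\chi=1-\cos\omega,\qquad p=\frac{e^{\mathrm i\omega}-1}{e^{\mathrm i\omega}-1+\rho},\qquad w=\frac{2-\rho}{|e^{\mathrm i\omega}-1+\rho|^2}.$$
Then $w$ is smooth and positive, and
$$\operatorname{Re}p=\chi w=(1-\rho/2)|p|^2,\qquad \operatorname{Im}p=\frac{\rho\,w\sin\omega}{2-\rho}. \tag{2.4}$$
For $v$ in the complexification $\mathcal H_{\mathbb C}$, put
$$\Gamma_i^{\mathcal M}(\omega,v)=\operatorname{Re}\big\langle((\mathcal S+p\mathcal M)v)_i,v_i\big\rangle .$$

**Definition 2.2.** A *multiplier* is a family of functions
$$\Lambda_i(\omega)=\lambda_{i\infty}+\sum_{j\ge1}\lambda_{ij}(1-\cos j\omega),\qquad i=1,\dots,n,$$
whose coefficients are nonnegative, summable and not all zero. The operator $\mathcal M$ is *certified* if some multiplier satisfies
$$\sum_i\Lambda_i(\omega)\Gamma_i^{\mathcal M}(\omega,v)\ge0\qquad\text{for all }\omega\in\mathbb R,\ v\in\mathcal H_{\mathbb C}. \tag{2.5}$$
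It is *strictly certified* if $\mathcal M-\varepsilon I$ is certified for some $\varepsilon>0$.

For self-adjoint $\mathcal M$ we have $\sum_i\Gamma_i^{\mathcal M}=\chi w[v]$. Thus semidefiniteness is the special case $\Lambda_i\equiv1$. Since $\operatorname{Re}p\ge0$, adding a positive semidefinite block diagonal operator to $\mathcal M$ preserves (2.5).

## 3. HPPP with indefinite preconditioners

### 3.1. Convergence analysis

**Theorem 3.1.** *Assume (H), and let $\mathcal M$ be positive along orbits. For every $a\in\mathcal H$, the function $[u-a]$ has a unique minimizer $u^*$ on $\operatorname{zer}\mathcal A$. For every $u^0$ and every sequence satisfying (1.3), the iterates (1.2) converge strongly to $u^*$.*

*Proof.* Lemma B.1 provides $u^*$, and Lemma A.2(iii) shows that $(u^k)$ is bounded. Put $e^k=u^k-u^*$, $r^k=\mathcal Ru^k$ and $\mu=\mu_{k+1}$. Take $V_k,\eta,C_1$ from Lemma A.1 with $\bar u=u^*$.

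Fix $\delta>0$. We claim that, for all large $k$,
$$2\mu[a-u^*,e^k]+C_1\mu^2\|a-u^*\|^2\le\mu\delta+\tfrac\eta2\|r^k\|^2 .$$
If this fails along a subsequence, then along it $\mu>0$, $r^k\to0$ and $2[a-u^*,e^k]\ge\delta-o(1)$. A weak cluster point of that subsequence contradicts Lemma B.1.

Hence (A.2) gives, for large $k$,
$$V_{k+1}\le(1-\mu_{k+1})V_k+\mu_{k+1}\delta-\tfrac\eta2\|r^k\|^2. \tag{3.1}$$
Since $\sum\mu_k=\infty$, it follows that $\limsup V_k\le\delta$. Lemma A.2(ii) and boundedness give $\liminf V_k\ge-\delta$. As $\delta$ is arbitrary, $V_k\to0$. Now (3.1) gives $r^k\to0$, and (A.1) gives $e^k\to0$. ∎

The semidefinite setting is a special case.

**Proposition 3.2.** *Assume (H), with $\mathcal M\succeq0$ and $(\mathcal M+\mathcal A)^{-1}$ $L$-Lipschitz. Then $\mathcal M$ is positive along orbits.*

*Proof.* With $\ell=L\|\mathcal M\|^{1/2}$, we have $\|\mathcal Tu-\mathcal Tu'\|\le\ell[u-u']^{1/2}$. Since $I=\mathcal T-\mathcal R$, (P1) follows.

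In the notation of (P2),
$$u^{k+1}-u^k=\rho r^k+g^k,\qquad r^{k+1}=\mathcal Tu^{k+1}-\mathcal Tu^k+(1-\rho)r^k-g^k .$$
By convexity of the square,
$$\|r^{k+1}\|^2\le|1-\rho|\,\|r^k\|^2+C([r^k]+\|g^k\|^2).$$
Summing gives (P2), because $|1-\rho|<1$.

For $e^k=\mathcal F^ku-\bar u$, inequality (2.3) gives $[e^k]\le[e^0]$. Therefore $\|e^{k+1}\|\le|1-\rho|\|e^k\|+\rho\ell[e^0]^{1/2}$, which proves (P3). ∎

**Remark 1.** For $\rho=1$, these two results give [1, Theorem 3.1] without its cluster point assumption or its condition (iii). For averaged maps, the sufficiency of (1.3) is known; see Suzuki [21]. The main new feature is that $[\cdot]$ may change sign.

### 3.2. The step-size region

We now work in the setting of Section 2.2.

**Theorem 3.3.** *Let $\mathcal M$ be a triangular preconditioner.*

*(i) Suppose that $\mathcal M$ is not certified. Then there are $\theta>1$ and $\bar\mu\in(0,1)$ with the following property. For every sequence $(\mu_k)\subset[0,\bar\mu]$, there are an instance and a point $u^0\ne0$ for which (1.2), with $a=0$, satisfies $\|u^k\|=\theta^k\|u^0\|$. This includes PPP, where $\mu_k\equiv0$.*

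*(ii) Suppose that $\mathcal M$ is strictly certified. Then $\mathcal M$ is self-adjoint, and it is positive along orbits on every instance. Consequently HPPP converges strongly to $\arg\min_{u\in\operatorname{zer}\mathcal A}[u-a]$ whenever (1.3) holds. Moreover, PPP converges weakly to a solution.*

*Proof of (i).* For a finitely supported sequence $x=(x^k)_{k\in\mathbb Z}$ in $\ell^2(\mathcal H)$, define
$$r^k=(x^{k+1}-x^k)/\rho,\qquad v^k=x^k+r^k,\qquad b^k=-\mathcal Sv^k-\mathcal Mr^k,$$
$$C_i(j)=\tfrac12\sum_k\big(\langle b_i^k,v_i^{k+j}\rangle+\langle b_i^{k+j},v_i^k\rangle\big),\qquad C_i(\infty)=0 .$$
The function $f_x(i,j)=C_i(0)-C_i(j)$ is continuous on the compact space $\Omega=\{1,\dots,n\}\times\{1,2,\dots,\infty\}$. These functions form a convex cone, because $f_{x\oplus x'}=f_x+f_{x'}$ and $\ell^2(\mathcal H)\oplus\ell^2(\mathcal H)\cong\ell^2(\mathcal H)$.

Suppose that no $f_x$ is strictly positive. Separating the cone from the open set of strictly positive functions gives a nonzero finite positive measure $(\lambda_{ij})$ on $\Omega$ with $\sum\lambda_{ij}f_x(i,j)\le0$ for all $x$. Let $\Lambda$ be the corresponding multiplier.

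With $\hat x(\omega)=\sum_kx^ke^{-\mathrm ik\omega}$, we have $\hat v=\rho^{-1}(e^{\mathrm i\omega}-1+\rho)\hat x$ and $\hat b=-(\mathcal S+p\mathcal M)\hat v$. For $\mathcal H$-valued $x$, Parseval's identity therefore gives
$$\int_{-\pi}^{\pi}\sum_i\Lambda_i(\omega)\Gamma_i^{\mathcal M}(\omega,\hat v(\omega))\,d\omega\ge0 .$$
These $\hat v$ are uniformly dense among the continuous periodic functions with $\hat v(-\omega)=\overline{\hat v(\omega)}$. Also, $\Gamma_i^{\mathcal M}(-\omega,\bar v)=\Gamma_i^{\mathcal M}(\omega,v)$. Concentrating $\hat v$ near $\pm\omega$ yields (2.5) for $0<|\omega|<\pi$, and continuity extends it to all $\omega$. This contradicts the hypothesis.

Hence $f_x\ge\delta>0$ on $\Omega$ for some $x$. Regard the whole sequence $x$ as one vector of $\ell^2(\mathbb Z;\ell^2(\mathcal H))\cong\ell^2(\mathcal H)$. The shift $(Ux)^k=x^{k+1}$ is orthogonal and commutes with $\mathcal S$, $\mathcal M$ and the block projections. For $k\ge0$ put
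$$u^k=\theta^kU^kx,\qquad \tilde r^k=\frac1\rho\Big(\frac{u^{k+1}}{1-\mu_{k+1}}-u^k\Big),\qquad \tilde v^k=u^k+\tilde r^k,\qquad \tilde b^k=-\mathcal S\tilde v^k-\mathcal M\tilde r^k .$$
As $\theta\downarrow1$ and $\bar\mu\downarrow0$, we have $(\theta U)^{-k}\tilde v^k\to v$ and $(\theta U)^{-k}\tilde b^k\to b$, uniformly in $k$ and in $(\mu_k)$.

Recall that $C_i(0)\ge\delta$. For suitable $\theta,\bar\mu$ we thus have $\langle\tilde b_i^k,\tilde v_i^k\rangle\ge0$, and for $k>l$,
$$\begin{aligned}\langle\tilde b_i^k-\tilde b_i^l,\tilde v_i^k-\tilde v_i^l\rangle&\ge(\theta^{2k}+\theta^{2l})\big(C_i(0)-\tfrac\delta2\big)-2\theta^{k+l}\big(C_i(k-l)+\tfrac\delta2\big)\\&\ge2\theta^{k+l}\big(f_x(i,k-l)-\delta\big)\ge0 .\end{aligned}$$
So $\{(0,0)\}\cup\{(\tilde v_i^k,\tilde b_i^k):k\ge0\}$ is monotone. Extend it to a maximal monotone $\mathcal B_i$. Then $0\in\operatorname{zer}\mathcal A$ and $\mathcal Mu^k\in(\mathcal M+\mathcal A)\tilde v^k$. Thus $\mathcal Ru^k=\tilde r^k$, and $(u^k)$ satisfies (1.2) with $a=0$.

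*Proof of (ii).* Self-adjointness is part of Lemma C.1. Fix an instance and $\bar u\in\operatorname{zer}\mathcal A$. For $0\le t\le t_1:=\|\mathcal M\|+1$, let $\mathcal T_t,\mathcal F_t$ correspond to $\mathcal M_t=\mathcal M+tI$. By Lemma C.2, (P1) and (P2) hold with constants independent of $t$. The Lipschitz constants are also uniform. Hence Lemma A.2(i) applies with common constants $C_0$ and $\theta_0>1$.

It remains to prove (P3). For $v=\mathcal T_tu$ we have
$$\mathcal M_{t'}u+(t-t')(u-v)\in(\mathcal M_{t'}+\mathcal A)v ,$$
and therefore
$$\|\mathcal F_tu-\mathcal F_{t'}u\|\le C|t-t'|\,\|u-\bar u\|. \tag{3.2}$$
Let $E$ be the set of $t\in[0,t_1]$ such that $\|\mathcal F_t^ku-\bar u\|\le C_0\|u-\bar u\|$ for all $u,k$. It is closed by (3.2). It contains $t_1$ by Proposition 3.2 and Lemma A.2(i).

To see that $E$ is relatively open, choose $m$ with $C_0+1<\theta_0^m$. If $t'$ is near a point of $E$, then (3.2) gives $\|\mathcal F_{t'}^mu-\bar u\|\le(C_0+1)\|u-\bar u\|$ for all $u$. No orbit can then grow at rate $\theta_0$, so $t'\in E$ by Lemma A.2(i). Thus $0\in E$, and Theorem 3.1 applies.

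For PPP, the proof of Lemma A.2(i) shows that $V_k$ is nonnegative and nonincreasing and that $r^k\to0$. Hence $[u^k-\bar u]$ converges for every solution $\bar u$. All weak cluster points are solutions, by maximal monotonicity. If $z,z'$ are two of them, then $[u^k,z-z']$ converges, so $[z-z']=0$. By (P1), $z=z'$. ∎

A self-adjoint triangular preconditioner is determined by its block diagonal $\mathcal D$, since $\mathcal M_{ij}=-\mathcal S_{ij}$ for $i<j$. Equip the set of these diagonals with the operator norm.

**Corollary 3.4.** *Consider the sets of diagonals $\mathcal D$ for which, on every instance and from every starting point,*

*(a) PPP is bounded;*

*(b) PPP converges weakly to a solution;*

*(c) HPPP converges strongly to a solution for every anchor and every sequence satisfying (1.3).*

*These three sets have the same interior, which consists of the diagonals with strictly certified $\mathcal M$. In particular, if $\mathcal M-\varepsilon I$ is a triangular preconditioner with property (a) for some $\varepsilon>0$, then $\mathcal M$ has property (c).*

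*Proof.* By Theorem 3.3, each set contains the strictly certified diagonals and is contained in the set of certified ones. For (c), use $\mu_k=\bar\mu/k$ in part (i). Strict certification is an open condition, by the last sentence of Section 2.2. Conversely, every interior point of the certified set is strictly certified. ∎

### 3.3. Convergence rate

The usual rate proofs use nonexpansiveness to compare consecutive iterates. We compare each iterate with a weighted mean of its predecessors. The next lemma rests on the variance identity behind the transportation formula of [22].

**Lemma 3.5.** *Let $(\xi^k)_{k\in\mathbb Z}$ be bounded, with $\xi^k=\xi^0$ for $k<0$. Let $q$ be a bounded quadratic form with $q(\xi^k-\xi^l)\ge0$ for all $k,l$. For $0<\sigma<1$ put*
$$\sigma_l=\sigma(1-\sigma)^{l-1},\qquad \zeta^k=\xi^k-\sum_{l\ge1}\sigma_l\xi^{k-l}.$$
*If $(\psi_k)_{k\ge0}$ is nonnegative and summable, with $\psi_k\ge(1-\sigma)\psi_{k+1}$, then $\sum_k\psi_kq(\zeta^k)\ge0$.*

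*Proof.* The numbers $\epsilon_k=\frac12\sum_{l,l'}\sigma_l\sigma_{l'}q(\xi^{k-l}-\xi^{k-l'})$ are nonnegative and bounded, and $\epsilon_0=0$. Expanding gives $\epsilon_{k+1}=(1-\sigma)\epsilon_k+\sigma(1-\sigma)q(\zeta^k)$. Hence
$$\sigma(1-\sigma)\sum_k\psi_kq(\zeta^k)=\sum_k\big(\psi_k-(1-\sigma)\psi_{k+1}\big)\epsilon_{k+1}\ge0.\qquad∎$$

**Proposition 3.6.** *Let $\mathcal M$ be a strictly certified triangular preconditioner. Let $\mu_k\in[0,1]$ satisfy $\mu_k=\beta/k+\mathcal O(k^{-2})$ with $\beta>1$. Then, on every instance,*
$$\|u^{k+1}-u^k\|=\mathcal O(1/k),\qquad \|u^k-\mathcal Tu^k\|=\mathcal O(1/k).$$

This covers the choice $\mu_k=\min\{2/k,1\}$ of [1, Proposition 3.4].

*Proof. Step 1: filtering.* Let $\xi^k=(u^k,r^k)$ with $r^k=\mathcal Ru^k$, and set $\xi^k=\xi^0$ for $k<0$. This sequence is bounded by Theorem 3.3. Define $\zeta^k=(x^k,y^k)$ as in Lemma 3.5, with $\sigma<1/2$. Then $\zeta^k=0$ for $k\le0$, and
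$$\xi^{k+1}-\xi^k=\zeta^{k+1}-(1-\sigma)\zeta^k. \tag{3.3}$$

We will choose $\sigma$ small and then an integer $k_0$ large. Put $\nu_k=\beta/(k+k_0)$. By (1.2),
$$g^k:=u^{k+1}-u^k-\rho r^k=-\nu_k(u^{k+1}-a)+\mathcal O(k^{-2}). \tag{3.4}$$
Considering $l\le k/2$ and $l>k/2$ separately, we get
$$g^{k-l}+\nu_k(u^{k+1-l}-a)=\mathcal O\big((1+l^2)(k+1)^{-2}\big)\qquad(k,l\ge0).$$
Averaging with the weights $\sigma_l$ and subtracting from (3.4) gives, for $k\ge0$,
$$x^k+\rho y^k=(1+\nu_k)x^{k+1}-h^k,\qquad h^k=\mathcal O((k+1)^{-2}). \tag{3.5}$$

Let $\alpha=(1+\beta)/2$ and $N\ge k_0$, and set
$$\varphi_k=(k+k_0)^\alpha e^{-k/N},\qquad \kappa_k=\frac1{k+k_0}+\frac1N,$$
$$X=\sum_{k\ge0}\varphi_k^2\|y^k\|^2,\qquad Y=\sum_{k\ge0}\kappa_k\varphi_k^2\|x^k\|^2,\qquad Z=\sum_{k\ge0}\frac{\varphi_k^2}{\kappa_k}\|h^k\|^2 .$$
All three sums are finite. For fixed $\sigma,k_0$ we have $Z=\mathcal O(N^{2\alpha-2})$, because $\alpha>1$.

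Write $\mathcal E$ for any quantity bounded in absolute value by
$$C(\sigma+k_0^{-1/2})(X+Y)+CZ/\sigma,$$
with $C$ independent of $\sigma,k_0,N$. We use repeatedly that $\kappa_k=\mathcal O(1/k_0)$ and that $\varphi_{k+l}/\varphi_k=1+\mathcal O(\kappa_k)$ for bounded $l$. By (3.5),
$$\sum_k\varphi_k^2\|\zeta^{k+1}-\zeta^k\|^2\le C(X+Y+Z). \tag{3.6}$$

*Step 2: the lag terms.* Take $q_i$ and $J$ from Lemma C.2. For $k_0$ large in terms of $\sigma$, Lemma 3.5 gives $E_i:=\sum_k\varphi_k^2q_i(\zeta^k)\ge0$.

Fix $j\le J$ and put $s^k=\zeta^k+\dots+\zeta^{k+j-1}$. By (3.3), $\xi^{k+j}-\xi^k=s^{k+1}-(1-\sigma)s^k$. Therefore
$$0\le q_i(\xi^{k+j}-\xi^k)=(1-\sigma)q_i(\zeta^{k+j}-\zeta^k)+\sigma\big(q_i(s^{k+1})-q_i(s^k)\big)+\sigma^2q_i(s^k),$$
where
$$q_i(s^k)=j\sum_{0\le l<j}q_i(\zeta^{k+l})-\sum_{0\le l<l'<j}q_i(\zeta^{k+l}-\zeta^{k+l'}).$$
Multiply by $\varphi_k^2$ and sum over $k\ge-J$. The second term contributes $\mathcal E$, by summation by parts. The third contributes $\sigma^2j^2E_i+\mathcal E$, by (3.6).

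In the first term, replace $\varphi_k(\zeta^{k+j}-\zeta^k)$ by $\varphi_{k+j}\zeta^{k+j}-\varphi_k\zeta^k$. The difference has squared $\ell^2$ norm at most $C(X+Y)/k_0$, so by (3.6) the sum changes by $\mathcal E$. Thus
$$\sum_kq_i(\varphi_{k+j}\zeta^{k+j}-\varphi_k\zeta^k)\ge-2\sigma^2j^2E_i+\mathcal E. \tag{3.7}$$

*Step 3: a weighted estimate.* Apply (C.3) to $(\varphi_k\zeta^k)$, taken to be zero for $k\le0$. By (3.5), its defect at step $k$ has norm at most $C\varphi_k(\kappa_k\|x^{k+1}\|+\|h^k\|)$, so the squared defects sum to $\mathcal E$. With (3.7) we obtain
$$\eta'X\le\sum_k\varphi_k^2[y^k]+C\sigma^2\sum_iE_i+\mathcal E .$$
Multiply by $\gamma$, and take $\sigma$ so small that $\gamma C\sigma^2\le2\rho$. Since $\sum_iq_i(x,y)=-[y,x+y]$, identity (2.2) gives
$$\gamma\eta'X\le\sum_k\varphi_k^2\big([x^k]-[x^k+\rho y^k]\big)+\mathcal E .$$
Insert (3.5). The terms containing $h^k$ are bounded by $C(\sqrt{YZ}+Z)$, so they contribute $\mathcal E$. Moreover,
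$$\varphi_k^2(1+\nu_k)^2-\varphi_{k+1}^2=\psi_{k+1}+\mathcal O(\kappa_k^2\varphi_k^2),\qquad \psi_k:=2\varphi_k^2\Big(\frac{\beta-\alpha}{k+k_0}+\frac1N\Big).$$
Since $x^0=0$, it follows that $\gamma\eta'X+\sum_k\psi_k[x^k]\le\mathcal E$.

By (P1), Lemma 3.5 applies to the form $[x]-c\|x\|^2+C\|y\|^2$. It gives $\sum_k\psi_k[x^k]\ge c'Y+\mathcal E$, with $c'>0$ independent of $\sigma,k_0,N$. Choosing $\sigma$ small and then $k_0$ large, we conclude that $X+Y=\mathcal O(N^{2\alpha-2})$.

*Step 4: the last iterate.* Put $d^k=u^{k+1}-u^k$. Step 3 and (3.3) give
$$\sum_{k=N}^{4N}\|d^k\|^2=\mathcal O(N^{-1}),\qquad \sum_{k=N}^{4N}\|r^{k+1}-r^k\|^2=\mathcal O(N^{-2}).$$
By (3.4), $\mathcal Fu^{k+1}-\mathcal Fu^k=(1+\nu_{k+1})d^{k+1}+\mathcal O(k^{-2})$. Hence (2.3) yields
$$[d^{k+1}]\le[d^k]+\mathcal O\big(\|r^{k+1}-r^k\|^2+k^{-1}\|d^{k+1}\|^2+k^{-3}\big).$$
Some $l\in[N,2N]$ has $\|d^l\|^2=\mathcal O(N^{-2})$. Summing from $l$ bounds $[d^k]$ above by $\mathcal O(N^{-2})$ for $2N\le k\le3N$. By (P1), $\|d^k\|=\mathcal O(1/k)$. Finally, $\rho r^k=d^k-g^k=\mathcal O(1/k)$. ∎

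## 4. Examples

In this section $\rho=1$, as in [1]. Then $p=1-e^{-\mathrm i\omega}$ and $w=1$.

Let $\mathcal M$ be self-adjoint and triangular, and let $P_m$ be the projection onto the first $m$ blocks. From $\mathcal S_{ij}=-\mathcal M_{ij}$ for $i<j$ we get
$$\operatorname{Re}\langle\mathcal Sv,P_mv\rangle=[P_mv]-\operatorname{Re}\langle\mathcal Mv,P_mv\rangle .$$
For the multiplier $\Lambda_i=1+\lambda(n-i)\chi$ with $\lambda\ge0$, the left side of (2.5) therefore equals $\chi Q_{\mathcal M}$, where
$$Q_{\mathcal M}=\langle\mathcal Mv,v\rangle+\lambda\sum_{m=1}^{n-1}\Big(\langle\mathcal MP_mv,P_mv\rangle-\operatorname{Re}\big(e^{-\mathrm i\omega}\langle\mathcal Mv,P_mv\rangle\big)\Big). \tag{4.1}$$

### 4.1. An arbitrary number of blocks

**Proposition 4.1.** *Let $\mathcal M_0\succeq0$ be a self-adjoint triangular preconditioner with block diagonal $\mathcal D$. For $0\le\varepsilon<1/(20n)$, the operator $\mathcal M_0-\varepsilon\mathcal D$ is strictly certified. If $\varepsilon>0$ and $\ker\mathcal M_0\ne\{0\}$, it is indefinite.*

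*Proof.* Take $\lambda=2/n$, and put $a_m=\langle\mathcal M_0P_mv,P_mv\rangle^{1/2}$ with $a_0=0$. By the Cauchy–Schwarz inequality,
$$Q_{\mathcal M_0}\ge a_n^2+\lambda\sum_{m=1}^{n-1}(a_m^2-a_ma_n)\ge\frac1n\sum_{m=1}^na_m^2 .$$
We also have $\langle\mathcal Dv,v\rangle\le\sum_m(a_m+a_{m-1})^2\le4\sum_ma_m^2$. Since $\chi\le2$, formula (4.1) gives $Q_{\mathcal D}\le5\langle\mathcal Dv,v\rangle$. By linearity of (4.1), $\mathcal M_0-\mathcal D/(20n)$ is certified. Both claims now follow from strong positivity of $\mathcal D$. ∎

Thus the steps of every degenerate triangular method can be enlarged while keeping strong convergence and the $\mathcal O(1/k)$ rate.

### 4.2. The primal-dual preconditioner

The algorithms in [1] use
$$\mathcal S=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&s^{-1}I\end{pmatrix},$$
with $\tau s\|K\|^2=1$. For $\lambda=1$ and $v=(x,y)$, formula (4.1) becomes
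$$Q_{\mathcal M}=\frac{1+\chi}{\tau}\|x\|^2+\frac1s\|y\|^2-\operatorname{Re}\big((2-e^{-\mathrm i\omega})\langle K^*y,x\rangle\big).$$
Since $|2-e^{-\mathrm i\omega}|^2=1+4\chi$ and $0\le\chi\le2$, this is nonnegative when $\tau s\|K\|^2\le4/3$. So Theorem 3.3 and Proposition 3.6 apply whenever $\tau s\|K\|^2<4/3$. This agrees with the sharp bound known for the unanchored method [11–13].

The next example shows that a change of norm cannot reduce these results to the classical Halpern theory.

**Counterexample 1.** Let $\mathcal H=\mathbb R^2$, $\tau=s=1$ and $1<K<2/\sqrt3$. Let both $\mathcal B_i$ be the normal cone of $[0,\infty)$. Then $\mathcal T$ is not nonexpansive in any norm.

*Proof.* Here $\mathcal T(x,y)=(x^+,y^+)$, where
$$x^+=\max\{x-Ky,0\},\qquad y^+=\max\{y+K(2x^+-x),0\}.$$
On the nonempty open set $\{Ky<x<(2K^2-1)y/K\}$, and near $(0,1)$, the Jacobians are respectively
$$\begin{pmatrix}1&-K\\0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\-K&1\end{pmatrix}.$$
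If $\mathcal T$ were nonexpansive, both would have operator norm at most one. But their mean has the eigenvalue $(1+K)/2>1$. ∎

## 5. Conclusions

Strong convergence of HPPP does not require the preconditioner to define a seminorm. For triangular splitting methods with any number of blocks, anchoring gives strong convergence and an $\mathcal O(1/k)$ residual throughout the interior of the region where PPP is bounded.

We do not decide what happens on the boundary of this region, and the rate proof does not cover $\beta=1$. The divergent instances use general monotone operators in infinite dimensions, so the region may be larger for subdifferentials or in a fixed finite dimension.

## Appendix A. Boundedness

Assume (H), (P1) and (P2). Fix $\bar u\in\operatorname{zer}\mathcal A$, and let $(u^k)$ satisfy (1.2) with $\mu_k\in[0,1]$ and $\mu_k\to0$. Put $e^k=u^k-\bar u$, $r^k=\mathcal Ru^k$ and $g^k=u^{k+1}-\mathcal Fu^k$. Call a constant *structural* if it depends only on $c,C,\rho$ and on upper bounds for $\|\mathcal M\|$ and the Lipschitz constant of $\mathcal T$.

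**Lemma A.1.** *There are structural constants $\eta,C_1,\mu_*>0$ and real numbers $V_k$ such that*
$$|V_k-[e^k]|\le C_1\|r^k\|^2,\qquad |V_k|\le C_1\|e^k\|^2,\qquad c\|e^k\|^2\le V_k+C_1\|r^k\|^2 . \tag{A.1}$$
*Moreover, whenever $\mu:=\mu_{k+1}\le\mu_*$,*
$$V_{k+1}\le(1-\mu)V_k-\eta\|r^k\|^2-\tfrac c2\mu\|e^k\|^2+2\mu[a-\bar u,e^k]+C_1\mu^2\|a-\bar u\|^2 . \tag{A.2}$$

*Proof.* Define
$$\Phi_k=\min_{0\le m\le k}\Big\{C\|r^m\|^2+\sum_{m\le l<k}\big([r^l]-c\|r^l\|^2+C\|g^l\|^2\big)\Big\},\qquad V_k=[e^k]+\gamma\Phi_k .$$
Condition (P2) and the choice $m=k$ give $|\Phi_k|\le C\|r^k\|^2$. Since $\|r^k\|=\mathcal O(\|e^k\|)$, this and (P1) prove (A.1).

By definition, $\Phi_{k+1}\le\Phi_k+[r^k]-c\|r^k\|^2+C\|g^k\|^2$. Put $f=e^k+\rho r^k$. Then $e^{k+1}=f+g^k$ and $g^k=\mu(a-\bar u-f)$, while (2.3) gives $[f]\le[e^k]-\gamma[r^k]$. Therefore
$$V_{k+1}\le V_k-\gamma c\|r^k\|^2+2\mu[a-\bar u-f,f]+\mathcal O(\|g^k\|^2).$$
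Replacing $f$ by $e^k$ in the bracket costs $\mathcal O\big(\mu\|r^k\|(\|a-\bar u\|+\|e^k\|)\big)$. Young's inequality gives
$$V_{k+1}\le V_k-\tfrac34\gamma c\|r^k\|^2-2\mu[e^k]+2\mu[a-\bar u,e^k]+\mathcal O\big(\mu^2(\|a-\bar u\|^2+\|e^k\|^2)\big).$$
Finally, $2[e^k]\ge V_k+c\|e^k\|^2-(1+\gamma)C\|r^k\|^2$. For small $\mu$ this yields (A.2) with $\eta=\gamma c/2$. ∎

**Lemma A.2.**

*(i) There are structural constants $C_0$ and $\theta_0>1$ such that every PPP orbit satisfies either $\sup_k\|e^k\|\le C_0\|e^0\|$ or $\liminf_k\|e^k\|^{1/k}\ge\theta_0$.*

*(ii) Suppose that (3.1) holds for some $\delta>0$ and all large $k$. Then either $V_k>-\delta$ for all large $k$, or $\liminf_k\|e^k\|^{1/k}>1$.*

*(iii) If (P3) holds, then $(u^k)$ is bounded.*

*Proof.* (i) With $\mu_k\equiv0$ we have $V_{k+1}\le V_k-\eta\|r^k\|^2$. If all $V_k\ge0$, then $V_k\le V_0$ and $\eta\|r^k\|^2\le V_0$, and (A.1) gives the first alternative. If some $V_k<0$, use $\|r^k\|^2\ge-V_k/C_1$ to get $V_{k+1}\le(1+\eta/C_1)V_k$ from then on. This gives the second alternative, with $\theta_0^2=1+\eta/C_1$.

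(ii) If $V_k\le-\delta$ and $k$ is sufficiently large, then in the same way
$$V_{k+1}\le\Big(1-2\mu_{k+1}+\frac{\eta}{2C_1}\Big)V_k\le\Big(1+\frac\eta{4C_1}\Big)V_k\le-\delta .$$
Induction and (A.1) give exponential growth.

(iii) Take $\bar u$ and $C$ from (P3). For fixed $m$, Lipschitz continuity and $\mu_k\to0$ give $\|u^{k+m}-\mathcal F^mu^k\|=o(1+\|e^k\|)$. Hence $1+\|e^{k+m}\|\le(C+2)(1+\|e^k\|)$ for large $k$. Since $m$ is arbitrary, $\limsup\|e^k\|^{1/k}\le1$.

The quantity $2[a-\bar u,e]-\frac c2\|e\|^2$ is bounded above in $e$. So (A.2) implies (3.1) for some large $\delta$, and $V_k$ is bounded above. By (ii) it is also bounded below. Then (3.1) bounds $r^k$, and (A.1) bounds $e^k$. ∎

## Appendix B. $\mathcal M$-projection

**Lemma B.1.** *Assume (H) and (P1). Then $[u-a]$ has a unique minimizer $u^*$ on $\operatorname{zer}\mathcal A$. If $z^k\rightharpoonup z$ and $\mathcal Rz^k\to0$, then $[a-u^*,z-u^*]\le0$.*

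*Proof.* We first find a convex set $\mathcal Z\supset\operatorname{zer}\mathcal A$ that contains all such $z$ and satisfies $\mathcal M\mathcal Z=\mathcal M(\operatorname{zer}\mathcal A)$.

If $\mathcal A$ is maximal monotone, take $\mathcal Z=\operatorname{zer}\mathcal A$. This set is convex, and it contains $z$ because the graph of $\mathcal A$ is sequentially weak-strong closed.

Otherwise $\mathcal M\succeq0$, and we take
$$\mathcal Z=\{z:[\mathcal Ru,\mathcal Tu-z]\le0\text{ for all }u\}.$$
This convex set contains the required points by (2.1). For $z\in\mathcal Z$, the choice $u=z$ gives $[\mathcal Rz]\le0$, so $\mathcal M\mathcal Rz=0$. Hence $\mathcal Tz\in\operatorname{zer}\mathcal A$ and $\mathcal Mz=\mathcal M\mathcal Tz$.

The value $[z-a]$ depends only on $\mathcal Mz$. It therefore has the same infimum $m$ on $\mathcal Z$ as on $\operatorname{zer}\mathcal A$, and $m>-\infty$ by (P1). For $u,u'\in\operatorname{zer}\mathcal A$, the parallelogram identity and (P1) give
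$$\tfrac c4\|u-u'\|^2\le\tfrac14[u-u']\le\tfrac12[u-a]+\tfrac12[u'-a]-m .$$
Thus minimizing sequences converge to a unique point $u^*$ of the closed set $\operatorname{Fix}\mathcal T$. The last assertion is the first-order optimality condition on $\mathcal Z$. ∎

## Appendix C. Multipliers

In this appendix $\mathcal M$ is a strictly certified triangular preconditioner. A multiplier for $\mathcal M-\varepsilon I$ may vanish at some frequencies and may involve infinitely many lags. We first remove both defects.

**Lemma C.1.** *The operator $\mathcal M$ is self-adjoint. There are $J\ge1$, $\eta>0$ and a multiplier $\Lambda_i=1+\sum_{j\le J}\lambda_{ij}(1-\cos j\omega)$ such that*
$$\sum_i\Lambda_i(\omega)\Gamma_i^{\mathcal M}(\omega,v)\ge\eta\chi(\omega)\|v\|^2\qquad\text{for all }\omega,v. \tag{C.1}$$

*Proof. Step 1: structure of a multiplier.* Let $\Lambda=\operatorname{diag}(\Lambda_i)$ certify $\mathcal M'=\mathcal M-\varepsilon I$, and put $h=\frac1n\sum_i\Lambda_i$. Note that $h>0$ in a punctured neighbourhood of $0$. The operator
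$$G=\Lambda(\mathcal S+p\mathcal M')+\big(\Lambda(\mathcal S+p\mathcal M')\big)^*$$
is positive semidefinite, with diagonal blocks $2\chi w\Lambda_i\mathcal M'_{ii}$. Hence, for $i\ne j$,
$$G_{ij}=(\Lambda_i-\Lambda_j)\mathcal S_{ij}+p\Lambda_i\mathcal M_{ij}+\bar p\Lambda_j\mathcal M_{ji}^*,\qquad \|G_{ij}\|\le C\chi\sqrt{\Lambda_i\Lambda_j}. \tag{C.2}$$
Taking real parts gives $|\Lambda_i-\Lambda_j|\le C\chi h$ when $\mathcal S_{ij}\ne0$. By connectedness, $|\Lambda_i-h|\le C\chi h$ for all $i$.

Taking imaginary parts and using (2.4) gives
$$|\sin\omega|\,\|\Lambda_i\mathcal M_{ij}-\Lambda_j\mathcal M_{ji}^*\|\le C\chi h .$$
Divide by $h|\sin\omega|$ and let $\omega\to0$. This shows that $\mathcal M$ is self-adjoint.

For $i<j$ we now have $G_{ij}=\big(\Lambda_i(1-p)-\Lambda_j(1+\bar p)\big)\mathcal S_{ij}$. Both $|1-p|$ and $|1+p|$ are bounded above and bounded away from zero. So (C.2) and connectedness give $\Lambda_i\ge c_0h$ for some $c_0>0$.

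For $t\in\mathbb R$ and $\alpha\in\mathbb R^n$, define
$$L_\omega(t,\alpha)=\inf_{\|v\|=1}\Big\{t\,w(\omega)[v]+\sum_i\alpha_i\Gamma_i^{\mathcal M}(\omega,v)\Big\}.$$
This function is jointly continuous. In $(t,\alpha)$ it is concave, positively homogeneous and uniformly Lipschitz.

Write $\Lambda_i=h+\chi\alpha_i$ for $\omega\notin2\pi\mathbb Z$, so that $|\alpha_i|\le Ch$. We have $\sum_i\Gamma_i^{\mathcal M}=\chi w[v]$ and $\Gamma_i^{\mathcal M}=\Gamma_i^{\mathcal M'}+\varepsilon\chi w\|v_i\|^2$. Hence there is $\eta_0>0$ with
$$L_\omega(h(\omega),\alpha(\omega))\ge\eta_0h(\omega)\qquad(\omega\notin2\pi\mathbb Z).$$

*Step 2: removing zeros.* Suppose that $h(\omega_0)=0$ for some $\omega_0\notin2\pi\mathbb Z$. Then $\cos j\omega_0=1$ whenever $\lambda_{ij}>0$, so every $\Lambda_i$ has period $\omega_0$. Consequently $\Lambda_i/h\to1$, and hence $\alpha/h\to0$, as $\omega\to\omega_0$. Thus $L_{\omega_0}(1,0)\ge\eta_0$. In this case $\mathcal M$ is strongly positive, and $\Lambda_i\equiv1$ proves the lemma.

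Otherwise $h>0$ off $2\pi\mathbb Z$. Let $\alpha^*$ be a cluster value of $\alpha/h$ at $0$. Then $L_0(1,\alpha^*)\ge\eta_0$. Adding a common constant to the entries of $\alpha^*$ does not change $L_0$, so we may assume $\alpha^*\ge0$.

Near $0$ we have $L_\omega(1,\alpha^*)\ge\eta_0/2$, and on the rest of the circle $h$ is bounded away from zero. Replace $(h,\alpha)$ by $(h+\delta,\alpha+\delta\alpha^*)$ with $\delta>0$ small. Then $\Lambda_i=h+\chi\alpha_i$ is still a multiplier, $\alpha$ is bounded, and $h(0)>0$. By superadditivity of $L_\omega$,
$$L_\omega(h(\omega),\alpha(\omega))\ge\eta_1>0\qquad(\omega\notin2\pi\mathbb Z).$$

*Step 3: finitely many lags.* Let $W$ be the Banach algebra of absolutely convergent cosine series. Choose a smooth even function $\phi$ with $0\le\phi\le1$, supported in $[-1,1]$ and equal to $1$ near $0$. For $0<t\le1$, put $\phi_t(\omega)=\phi(\omega/t)$ on $[-\pi,\pi]$.

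We use the classical Wiener–Ditkin fact that $\|\phi_tf\|_W\to0$ as $t\to0$ whenever $f\in W$ and $f(0)=0$. To verify it, note that the Fourier coefficients of $\phi_t$ are $\mathcal O(t/(1+t^2k^2))$, so $\|\phi_t\|_W$ is bounded. The same estimate gives $\|\phi_t(1-\cos j\omega)\|_W=\mathcal O(t^2)$ for fixed $j$. Dominated convergence then applies to $f=\sum_jf_j(1-\cos j\omega)$.

Let $\alpha^0$ be a cluster value of $\alpha$ at $0$, and put $\alpha^t=(1-\phi_t)\alpha+\phi_t\alpha^0$. Its entries lie in $W$, because $\chi\alpha_i=\Lambda_i-h\in W$ and $(1-\phi_t)/\chi$ is smooth. By continuity and concavity, $L_\omega(h,\alpha^t)\ge\eta_1/2$ for all $\omega$ when $t$ is small. By the fact just proved, $h+\chi\alpha_i^t\to\Lambda_i$ in $W$.

Now fix a small $t$ and truncate the cosine series of $h$ and $\alpha^t$. For any $\delta'>0$, this gives cosine polynomials $\tilde h,\tilde\alpha_i$ with
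$$\tilde h(0)>0,\qquad L_\omega(\tilde h,\tilde\alpha)\ge\eta_1/3,\qquad \|\tilde h+\chi\tilde\alpha_i-\Lambda_i\|_W\le\delta' .$$
Write $\tilde h+\chi\tilde\alpha_i=\tilde h(0)+\sum_{j\le J}\tilde\lambda_{ij}(1-\cos j\omega)$. The negative parts satisfy $\sum_j\tilde\lambda_{ij}^-\le\delta'$.

Add to $\tilde h$ the polynomial $\sum_{i,j}\tilde\lambda_{ij}^-(1-\cos j\omega)$, which is bounded by $2n\delta'$. All coefficients become nonnegative, and $L_\omega\ge\eta_1/4$ if $\delta'$ is small. Dividing by $\tilde h(0)$ gives (C.1). ∎

For $\xi=(x,r)$ define the quadratic forms
$$q_i(\xi)=-\big\langle(\mathcal S(x+r)+\mathcal Mr)_i,(x+r)_i\big\rangle,\qquad\text{so that}\qquad \sum_iq_i(\xi)=-[r,x+r].$$
On every instance, monotonicity of $\mathcal B_i$ gives $q_i(u-u',\mathcal Ru-\mathcal Ru')\ge0$.

**Lemma C.2.** *There are $J\ge1$, $c_{ij}\ge0$ and $\eta',C>0$ with the following property. Let $\xi^k=(x^k,r^k)$, $k\in\mathbb Z$, and suppose that $(r^k)$ and the defects $g^k=x^{k+1}-x^k-\rho r^k$ are square summable. Then*
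$$\eta'\sum_k\|r^k\|^2+\sum_{i}\sum_{j\le J}c_{ij}\sum_kq_i(\xi^{k+j}-\xi^k)\le\sum_k[r^k]+C\sum_k\|g^k\|^2. \tag{C.3}$$
*Moreover, (P1) and (P2) hold on every instance. All constants can be chosen uniformly for $\mathcal M+tI$, with $t$ in a bounded subset of $[0,\infty)$.*

*Proof.* Inequality (C.1) remains true on $\ell^2(\mathcal H)$, and for $\mathcal M+tI$ with $t\ge0$. This gives the uniformity.

*Proof of (C.3).* First let $g=0$. Put $\hat v=\hat r/p$, defined for $\omega\notin2\pi\mathbb Z$. The Fourier transform of $(\xi^{k+j}-\xi^k)_k$ is the $L^2$ function $(e^{\mathrm ij\omega}-1)(\hat v-\hat r,\hat r)$. Hence
$$\sum_kq_i(\xi^{k+j}-\xi^k)=-\frac1{\pi}\int_{-\pi}^{\pi}(1-\cos j\omega)\,\Gamma_i^{\mathcal M}(\omega,\hat v)\,d\omega .$$
By (2.4), $\sum_i\Gamma_i^{\mathcal M}(\omega,\hat v)=(1-\rho/2)[\hat r]$, and $\chi\|\hat v\|^2$ is comparable to $\|\hat r\|^2$. Integrating (C.1) proves (C.3) with $c_{ij}=\lambda_{ij}/(2-\rho)$.

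A nonzero defect changes $x^{k+j}-x^k$ by $g^k+\dots+g^{k+j-1}$. It therefore changes each sum over $k$ by $\mathcal O\big(\|g\|_{\ell^2}(\|r\|_{\ell^2}+\|g\|_{\ell^2})\big)$. Young's inequality gives (C.3) in general, with a smaller $\eta'$.

*Proof of (P1).* Divide (C.1) by $\chi$ and let $\omega\to0$. With $\alpha_i=\sum_jj^2\lambda_{ij}\ge0$, we get, for real $v$,
$$w(0)[v]+\sum_i\alpha_i\langle(\mathcal Sv)_i,v_i\rangle\ge\eta\|v\|^2 .$$
Take $v=\mathcal Tu-\mathcal Tu'$ and $r=\mathcal Ru-\mathcal Ru'$. Since $q_i(v-r,r)\ge0$, we have $\langle(\mathcal Sv)_i,v_i\rangle\le\|\mathcal M\|\|r\|\|v\|$. Substituting $v=u-u'+r$ and using Young's inequality gives (P1).

*Proof of (P2).* Continue $u^0,\dots,u^m$ by $J$ exact PPP steps. Put $\xi^k=(u^k,r^k)$ for $0\le k\le m+J$. Set $\xi^k=(u^0,0)$ before this range and $\xi^k=(u^{m+J},0)$ after it. The only new nonzero defect is $-\rho r^{m+J}$.

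Within this range, Lipschitz continuity gives $\|r^{k+1}\|\le C(\|r^k\|+\|g^k\|)$. In particular, the appended residuals are $\mathcal O(\|r^m\|)$.

In (C.3), the terms $q_i(\xi^{k+j}-\xi^k)$ with both indices in $[0,m+J]$ are nonnegative. Only boundedly many of the other terms are nonzero, and they involve only residuals and defects with indices below $J$ or above $m$. Their total is therefore
$$\mathcal O\Big(\|r^0\|^2+\|r^m\|^2+\sum_{k<m}\|g^k\|^2\Big),$$
and (P2) follows. ∎

## References

[1] S. Zhang, H. Zhang and H. Wang, *HPPP: Halpern-type preconditioned proximal point algorithms and applications to image restoration*, arXiv:2407.13120.

[2] K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM J. Optim. 32 (2022), 2376–2401.

[3] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

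[4] D. Sun, Y. Yuan, G. Zhang and X. Zhao, *Accelerating preconditioned ADMM via degenerate proximal point mappings*, SIAM J. Optim. 35 (2025), 1165–1193.

[5] L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, *An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem*, arXiv:2610.05742.

[6] N. Zhang, B. Liu and L. Zhang, *Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning*, arXiv:2609.38808.

[7] F. Xue and H. Zhang, *On degenerate preconditioned proximal point methods under restricted monotonicity*, arXiv:2401.08431.

[8] J. H. Alcantara, *Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions*, arXiv:2611.20523.

[9] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision 40 (2011), 120–145.

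[10] B. He, F. Ma and X. Yuan, *Optimally linearizing the alternating direction method of multipliers for convex programming*, Comput. Optim. Appl. 75 (2020).

[11] Y. Li and M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139.

[12] Y. Ma, X. Cai, B. Jiang and D. Han, *Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM*, arXiv:2301.02984.

[13] S. Banert, M. Upadhyaya and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[14] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968).

[15] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016).

[16] L. Su and P. Seiler, *On the necessity and sufficiency of discrete-time O'Shea–Zames–Falb multipliers*, Automatica (2023).

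[17] A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities*, IEEE Trans. Automat. Control (2024).

[18] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control 42 (1997).

[19] J. C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal. 45 (1972).

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[21] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. 135 (2007), 99–106.

[22] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *$\varepsilon$-enlargements of maximal monotone operators: theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.
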